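\documentclass{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Convergence of restarted GMRES via pseudospectrum, with application to the Helmholtz equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pseudospectral estimates for GMRES carry a prefactor that is paid again at every restart, so they give no information when the restart length is short. We prove an estimate without this defect. Suppose that, in the inner product used by GMRES, the Hermitian part of $T^{-1}$ is at least $\mu>0$ and the resolvent of $T$ is bounded by $1/\delta$ on the imaginary axis. Then, for every choice of restart lengths, $n$ iterations reduce the residual by a factor $2\exp(-c\mu\delta n)$, where $c>0$ is an absolute constant. The exponent is optimal up to the value of $c$. We apply the estimate to the Helmholtz equation with wave-number $\kappa$, first-order absorbing boundary conditions and a shifted-Laplace preconditioner with shift $\sigma\le\kappa^2$. Assume that the discretization is uniformly stable for wave-numbers comparable to $\kappa$, that the shifted problems are solved exactly or to a stated accuracy, and that GMRES uses the inner product of the mass matrix. Then $O((1+\sigma/\kappa)\log(2/tol))$ iterations reach the tolerance $tol$, even if the method is restarted after every step.
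\end{abstract}

\section{Introduction}

Finite element discretizations of time-harmonic wave problems with absorbing boundaries give large, indefinite and non-normal linear systems. A common way to solve them is to combine GMRES \cite{SaSc} with the shifted-Laplace preconditioner \cite{ErVuOo}, which is the same problem with an added loss term of size $\sigma$. Multigrid inverts this preconditioner efficiently when $\sigma$ is of order $\kappa^2$, where $\kappa$ is the wave-number, see \cite{CoGa}. For such shifts, the iteration count is observed to grow linearly in $\kappa$. As GMRES stores one vector per iteration, it has to be restarted at high frequencies. The question is how much is lost by doing so.

The existing analysis of this preconditioner does not answer the question. Its eigenvalues were located in \cite{GiErVu}, and they were enclosed in non-convex bratwurst sets in \cite{GaSeNa}. Gander, Graham and Spence \cite{GaGrSp} used the field of values (FOV) to prove convergence independent of $\kappa$ when $\sigma/\kappa$ is small. For $\sigma\sim\kappa^2$, such convergence is known when a sufficiently fine coarse space is added, \cite{GaNa}. Our starting point is the work of Hannukainen \cite{Ha}, who bounded the pseudospectrum a priori by means of the weak problem. Stability gives an exclusion disc around the origin with radius of order $\kappa/(\kappa+\sigma)$, and the sign of the losses confines the pseudospectrum to a neighborhood of the disc $|z-\frac12|\le\frac12$. From these regions and from computed pseudospectra, he obtained a heuristic count of order $\kappa\log(\kappa/tol)$ for unrestarted GMRES with $\sigma=\kappa^2/2$.

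Restarted GMRES is harder to analyze, because each cycle selects its polynomial from the outcome of the previous one. The resulting nonlinear iteration can behave erratically, \cite{Em03}. Residual directions often alternate, \cite{BaJeMa}. For normal matrices the convergence slows down from cycle to cycle, \cite{VeLa10}, whereas for general matrices any admissible history of the first cycles occurs, \cite{VeLa11}. The standard a priori estimates avoid these dynamics by treating each cycle as a worst case. Those based on the FOV \cite{EiElSc,St,EiEr} then apply to every restart length, see also the refinement in \cite{BeGoTy}, but for $\sigma\sim\kappa^2$ they give $O(\kappa^2)$ iterations. Those based on pseudospectra \cite{TrEm,Em22}, non-convex spectral sets \cite{CrGr} or Lyapunov inner products \cite{Em23} can have better rates. However, they contain a prefactor larger than one, and they imply convergence only if each cycle is long enough to overcome it.

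In this paper, we prove a pseudospectral estimate that is valid for all restart lengths. It concerns matrices $T$ whose inverse has a positive definite Hermitian part. The classical rate for such matrices is the product of the distances of $FOV(T)$ and $FOV(T^{-1})$ from the imaginary axis, \cite{St,EiEr}. Theorem \ref{th:main} shows that, up to an absolute constant, the first factor can be replaced by the level at which the pseudospectrum of $T$ reaches that axis. In our examples, this lowers the bound on the iteration count to its square root. The improved rate is false for individual cycles, so the proof has to follow the iteration through many of them.

For the Helmholtz equation with $\sigma\le\kappa^2$, we obtain $O(1+\sigma/\kappa)$ iterations per digit of accuracy for every restart length. This requires discrete stability for wave-numbers between $\kappa/2$ and $2\kappa$, sufficiently accurate shifted solves, and the use of the mass matrix inner product in GMRES. Under these conditions, linear growth in $\kappa$ is achieved while storing a fixed number of vectors.

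Section 2 introduces the notation and a frequency representation of the residuals. The general estimate is proved in Section 3. In Section 4, we apply it to non-expansive fixed-point iterations, test its sharpness on model matrices, and treat the Helmholtz equation. Section 5 discusses what remains open.

\section{Preliminaries}

We consider a system $Tx=b$ with $T\in\C^{N\times N}$, where any preconditioner is included in $T$. Let $\langle\cdot,\cdot\rangle$ be an inner product on $\C^N$, linear in its first argument. Norms, adjoints and orthogonality refer to this inner product.

Let $m_1,m_2,\ldots$ be positive integers, the restart lengths. Starting from the residual $r_0$, cycle $j$ of restarted GMRES produces the vector $r_j$ of least norm in the set
\begin{equation*}
\{\,p(T)r_{j-1} \;|\; \deg p\le m_j,\ p(0)=1\,\}.
\end{equation*}
Equivalently, $r_{j-1}-r_j$ is the orthogonal projection of $r_{j-1}$ onto the span of $Tr_{j-1},\ldots,T^{m_j}r_{j-1}$. The first $q$ cycles consist of $n=m_1+\cdots+m_q$ iterations. Stopping inside a cycle is the same as shortening it, so an estimate for arbitrary restart lengths covers all iterates.

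The field of values and the $\epsilon$-pseudospectrum are
\begin{equation*}
FOV(T):=\{\langle Tv,v\rangle \;|\; \|v\|=1\},\qquad
\Lambda_\epsilon(T):=\{z\in\C \;|\; \sigma_{min}(T-z)\le\epsilon\},
\end{equation*}
where $\sigma_{min}$ is the smallest singular value. Put $\nu(T):=\min\re FOV(T)$. If $\nu(T)>0$, the estimate of Starke \cite{St}, see also \cite{EiEr}, gives
\begin{equation}
\label{eq:starke}
\|r_q\|\le\bigl(1-\nu(T)\,\nu(T^{-1})\bigr)^{n/2}\|r_0\|
\end{equation}
for all restart lengths. We work under the following assumption.

\begin{assumption}
\label{ass:T}
The matrix $T$ is invertible and there are $\mu,\delta>0$ such that
\begin{align}
\re\langle T^{-1}v,v\rangle&\ge\mu\|v\|^2 &&\forall v\in\C^N, \label{eq:incl}\\
\|(T-\ii\lambda)v\|&\ge\delta\|v\| &&\forall v\in\C^N,\ \lambda\in\R. \label{eq:excl}
\end{align}
\end{assumption}

Condition (\ref{eq:incl}) is an inclusion. It is equivalent to $\re\langle Tv,v\rangle\ge\mu\|Tv\|^2$ for all $v$, and hence to $\|I-2\mu T\|\le1$. Condition (\ref{eq:excl}) is an exclusion: $\Lambda_\epsilon(T)$ does not meet the imaginary axis for $\epsilon<\delta$. One can always take $\delta=\nu(T)$, but the best $\delta$ may be much larger. From $\mu$ and $\delta$ alone one only gets $\nu(T)\ge\mu\delta^2$, so that (\ref{eq:starke}) guarantees a fixed reduction after $O((\mu\delta)^{-2})$ iterations. Note that $\mu\delta\le1$, because $\mu\le\|T^{-1}\|\le\delta^{-1}$.

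We decompose vectors into frequencies by the translation representation of Lax and Phillips \cite{LaPh}. The matrix $H:=T+T^*$ is positive definite by (\ref{eq:incl}). For $v\in\C^N$, define
\begin{equation*}
\hat v(\lambda):=H^{1/2}(T-\ii\lambda)^{-1}v,\qquad\lambda\in\R.
\end{equation*}
For a vector valued function $g$ and a set $E\subset\R$, we write
\begin{equation*}
\|g\|_E^2:=\frac1{2\pi}\int_E\|g(\lambda)\|^2\,d\lambda .
\end{equation*}
The next lemma is standard. Its last part is a quantitative form of the Gearhart--Pr\"uss theorem, cf.\ \cite{We}.

\begin{lemma}
\label{le:transform}
Let Assumption \ref{ass:T} hold. For all $u,v\in\C^N$, $\lambda\in\R$ and $t>0$,
\begin{gather}
\|\hat v\|_\R=\|v\|,\qquad \|\hat v(\lambda)\|^2\le\frac2\delta\|v\|^2, \label{eq:planch}\\
\left|\frac1{2\pi}\int_\R e^{-\ii\lambda t}\langle\hat u(\lambda),\hat v(\lambda)\rangle\,d\lambda\right|\le\frac{\pi}{\delta t}\|u\|\|v\|. \label{eq:corr}
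\end{gather}
\end{lemma}
\begin{proof}
Let $y_v(t)=H^{1/2}e^{-tT}v$ for $t\ge0$ and $y_v(t)=0$ for $t<0$. The eigenvalues of $T$ have positive real parts, so $\hat v(\lambda)=\int e^{\ii\lambda t}y_v(t)\,dt$. Since $\frac{d}{dt}\|e^{-tT}v\|^2=-\|y_v(t)\|^2$ for $t>0$, the map $v\mapsto y_v$ is an isometry into $L^2(\R;\C^N)$. Plancherel's theorem gives the first claim. With $w=(T-\ii\lambda)^{-1}v$, the second follows from $\|\hat v(\lambda)\|^2=2\re\langle(T-\ii\lambda)w,w\rangle\le2\|v\|\|w\|$.

By Plancherel's theorem, the expression inside the absolute value in (\ref{eq:corr}) equals $\int\langle y_u(s+t),y_v(s)\rangle\,ds=\langle e^{-tT}u,v\rangle$. Let $w(s)=\sin(\pi s/t)e^{-sT}u$ on $[0,t]$, extended by zero. Taking Fourier transforms and using (\ref{eq:excl}) gives $\delta\|w\|_{L^2}\le\|w'+Tw\|_{L^2}$. On $(0,t)$ we have $w'+Tw=(\pi/t)\cos(\pi s/t)e^{-sT}u$. As $\|e^{-sT}u\|$ is non-increasing, it follows that $\delta\|e^{-tT}u\|\le(\pi/t)\|u\|$.
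\end{proof}

\section{Abstract Framework}

This section is devoted to the proof of the following estimate. Throughout the section, $C$ denotes absolute constants, whose value may change from line to line.

\begin{theorem}
\label{th:main}
There is an absolute constant $c>0$ with the following property. Let $T$ satisfy Assumption \ref{ass:T} in the inner product used by GMRES. Then, for every $r_0$ and all restart lengths $m_1,\ldots,m_q\ge1$,
\begin{equation*}
\|r_q\|\le2\exp(-c\,\mu\,\delta\,n)\,\|r_0\|,\qquad n=m_1+\cdots+m_q .
\end{equation*}
\end{theorem}

The idea is that a cycle which makes little progress acts on low frequencies like $e^{-\tau T}$, where the time step $\tau$ is complex and $\re\tau\ge\mu m$. In real time, a vector is damped within a time of order $1/\delta$. The difficulty lies in the imaginary parts of the steps, which amplify half of the frequencies exponentially. We show that their sum can vary widely only if some residual is concentrated at frequencies too low to be affected.

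We begin with a single cycle. None of the constants below depends on its length. The determinant formula in the proof is the known description of the GMRES polynomial by harmonic Ritz values, see \cite{GoRo}.

\begin{lemma}
\label{le:cycle}
Let Assumption \ref{ass:T} hold. Let a cycle of length $m$ take $r$ to $r'\ne0$, and put $D:=\|r\|^2-\|r'\|^2$. Then there are $\tau\in\C$, $s>0$, a polynomial $p$, and functions $\rho$ and $\xi$ analytic on the disc $|z|\le1/(6s)$, with values in $\C$ and $\C^N$, such that
\begin{enumerate}
\item[(i)] $\mu m\le\re\tau\le|\tau|\le s$;
\item[(ii)] $p(z)=\exp(-\tau z+\rho(z))$ and $|\rho(z)|\le9s^2|z|^2$ on the disc;
\item[(iii)] $\widehat{r'}(\lambda)=p(\ii\lambda)\bigl(\hat r(\lambda)-\xi(\ii\lambda)\bigr)$ for $|\lambda|\le1/(6s)$, and $\|\xi(z)\|^2\le8D\re\tau$ on the disc;
\item[(iv)] $\min(1,s^2\theta^2)\,\|\widehat{r'}\|^2_{\{|\lambda|\ge\theta\}}\le25D$ for all $\theta>0$.
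\end{enumerate}
\end{lemma}
\begin{proof}
Let $W=\mathrm{span}\{Tr,\ldots,T^mr\}$ and $x=r-r'$. Then $x\in W$, $r'\perp W$ and $\|x\|^2=D$. The dimension of $W$ is $m$, since a linear dependence, divided by its lowest power of $T$, would give $r'=0$. As $T^{-1}W\subset W\oplus\C r'$, we can write
\begin{equation}
\label{eq:split}
T^{-1}w=Zw+\ell(w)\,r'\qquad\forall w\in W,
\end{equation}
with a linear map $Z:W\to W$ and a linear functional $\ell$ on $W$. Define
\begin{equation*}
p(z):=\det(I-zZ)=\sum_{k=0}^m c_kz^k,\qquad\tau:=\tr Z,\qquad s:=\|\ell\|\,\|x\|.
\end{equation*}
We have $ZT^kr=T^{k-1}r$ for $2\le k\le m$, and $ZTr=x$. The Cayley--Hamilton theorem gives
\begin{equation*}
0=\sum_{k=0}^mc_kZ^{m-k}T^mr=x+\sum_{k=1}^mc_kT^kr,
\end{equation*}
so that $r'=p(T)r$.

Let $R=(Z+Z^*)/2$. For $w\in W$ we have $\langle Rw,w\rangle=\re\langle T^{-1}w,w\rangle\ge\mu\|w\|^2$. Hence $\re\tau=\tr R\ge\mu m$ and $\|R\|\le\|R\|_F\le\re\tau$, where $\|\cdot\|_F$ is the Frobenius norm. In particular,
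\begin{equation}
\label{eq:diss}
\|H^{1/2}T^{-1}w\|^2=2\langle Rw,w\rangle\le2\re\tau\,\|w\|^2\qquad\forall w\in W.
\end{equation}

For $z\in\C$, let $g_z$ be the polynomial $g_z(t)=(p(t)-p(z))/(t-z)$, and put $w_z=Tg_z(T)r\in W$. Then
\begin{equation}
\label{eq:wz}
(T-z)T^{-1}w_z=r'-p(z)r=(1-p(z))\,r'-p(z)\,x.
\end{equation}
Comparing components by means of (\ref{eq:split}) gives $(I-zZ)w_z=-p(z)x$ and $z\,\ell(w_z)=p(z)-1$. Whenever $p(z)\ne0$, we therefore have
\begin{equation}
\label{eq:transfer}
w_z=-p(z)(I-zZ)^{-1}x,\qquad\frac1{p(z)}=1+z\,\ell\bigl((I-zZ)^{-1}x\bigr).
\end{equation}
On the other hand, for $|z|\,\|Z\|<1$,
\begin{equation}
\label{eq:logdet}
p(z)=\exp\Bigl(-\sum_{k\ge1}\frac{z^k}{k}\tr Z^k\Bigr).
\end{equation}
The coefficients of $z$ and $z^2$ in $1/p(z)$ now give
\begin{equation*}
\tau=\ell(x),\qquad\tau^2+\tr Z^2=2\ell(Zx).
\end{equation*}
The first identity implies $|\tau|\le s$, which completes (i). The second one yields
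\begin{equation*}
\|Z\|_F^2=2\|R\|_F^2-\re\tr Z^2\le2s^2+s^2+2s\|Z\|_F,
\end{equation*}
and consequently
\begin{equation}
\label{eq:frob}
\|Z\|_F\le3s.
\end{equation}

On the disc we have $|z|\,\|Z\|_F\le1/2$. Since $|\tr Z^k|\le\|Z\|_F^k$ for $k\ge2$, claim (ii) follows from (\ref{eq:logdet}). Next, put $\xi(z)=H^{1/2}T^{-1}(I-zZ)^{-1}x$. The bound for $\xi$ follows from (\ref{eq:diss}). Applying $H^{1/2}(T-z)^{-1}$ to (\ref{eq:wz}) with $z=\ii\lambda$ and using (\ref{eq:transfer}) gives the identity in (iii).

To prove (iv), choose $w\in W$ with $\|w\|=\|x\|$ and $\ell(w)=s$, and let $v=T^{-1}w$. By (\ref{eq:split}), $r'=(v-Zw)/s$. By (\ref{eq:frob}) and (\ref{eq:diss}), $\|Zw\|\le3s\sqrt D$ and $\|H^{1/2}v\|^2\le2sD$. The relation $w=Tv$ gives $\ii\lambda\hat v(\lambda)=\hat w(\lambda)-H^{1/2}v$. Using (\ref{eq:planch}), we obtain
\begin{equation*}
\|\widehat{r'}\|_{\{|\lambda|\ge\theta\}}\le\frac1s\Bigl(\frac{\sqrt D}{\theta}+\sqrt{\frac{2sD}{\pi\theta}}+3s\sqrt D\Bigr)\le\frac{5\sqrt D}{\min(1,s\theta)}. \qedhere
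\end{equation*}
\end{proof}

In the next three lemmas, Assumption \ref{ass:T} holds and we consider $q\ge1$ cycles with $\|r_0\|=1$ and $r_q\ne0$. Thus $0<\|r_j\|\le1$ for all $j\le q$. Let $D_j,\tau_j,s_j,p_j,\xi_j$ be the quantities that Lemma \ref{le:cycle} associates with cycle $j$. Define real numbers $\alpha_j,\beta_j$ and polynomials $P_{jk}$ by
\begin{equation*}
\alpha_j+\ii\beta_j:=\tau_1+\cdots+\tau_j,\qquad P_{jk}:=p_{j+1}\cdots p_k\qquad(0\le j\le k\le q).
\end{equation*}
An \emph{interval} is a set $J=\{j_0,\ldots,j_1\}$ of consecutive indices in $\{0,\ldots,q\}$. We put
\begin{equation*}
D(J):=\sum_{j_0<j\le j_1}D_j,\qquad s(J)^2:=\sum_{j_0<j\le j_1}s_j^2,\qquad\osc(J):=\max_{j\in J}\beta_j-\min_{j\in J}\beta_j .
\end{equation*}
Summing Lemma \ref{le:cycle}(iv) over $j_0<j\le j_1$ shows that, if $j_0<j_1$ and $\theta>0$,
\begin{equation}
\label{eq:tail}
\min_{j\in J}\|\hat r_j\|^2_{\{|\lambda|\ge\theta\}}\le\frac{25\,D(J)}{\min(1,\theta^2s(J)^2)}.
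\end{equation}

The terms $\xi_j$ are produced at different real times, and this makes them almost orthogonal. As a result, their total effect is controlled by $D(J)$, however many cycles $J$ contains.

\begin{lemma}
\label{le:band}
Let $J$ be an interval and let $\theta>0$ satisfy $12\,\theta\,s(J)\le1$. For $j\le k$ in $J$ and $|z|\le2\theta$,
\begin{equation}
\label{eq:P}
P_{jk}(z)=\exp\bigl(-(\alpha_k-\alpha_j)z-\ii(\beta_k-\beta_j)z+\rho_{jk}(z)\bigr),\qquad|\rho_{jk}(z)|\le\tfrac14 .
\end{equation}
In addition,
\begin{equation}
\label{eq:band}
\|\hat r_k-P_{jk}(\ii\,\cdot)\,\hat r_j\|_{[-\theta,\theta]}\le C\,e^{2\theta\osc(J)}D(J)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
For $j<l\le k$ we have $2\theta\le1/(6s_l)$. Equation (\ref{eq:P}) follows from Lemma \ref{le:cycle}(ii), because $9s(J)^2(2\theta)^2\le1/4$. Iterating Lemma \ref{le:cycle}(iii) gives
\begin{equation}
\label{eq:duhamel}
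P_{jk}(\ii\lambda)\hat r_j(\lambda)-\hat r_k(\lambda)=\sum_{l=j+1}^kP_{l-1,k}(\ii\lambda)\,\xi_l(\ii\lambda),\qquad|\lambda|\le\theta.
\end{equation}
For an integer $a\ge0$, let $G_a$ be the set of $l\in\{j+1,\ldots,k\}$ such that $a\le\theta(\alpha_k-\alpha_{l-1})<a+1$. The sequence $\alpha_l$ is increasing, with increments $\re\tau_l\le s_l\le1/\theta$. Hence $\sum_{l\in G_a}\re\tau_l\le2/\theta$. Define
\begin{equation*}
g_a(z):=e^{az/\theta}\sum_{l\in G_a}P_{l-1,k}(z)\,\xi_l(z).
\end{equation*}
For $l\in G_a$ and $|z|\le2\theta$, equation (\ref{eq:P}) gives $|e^{az/\theta}P_{l-1,k}(z)|\le Ce^{2\theta\osc(J)}$. By Lemma \ref{le:cycle}(iii) and the Cauchy--Schwarz inequality,
\begin{equation*}
\|g_a(z)\|^2\le C\,e^{4\theta\osc(J)}\,\theta^{-1}\sum_{l\in G_a}D_l,\qquad|z|\le2\theta .
\end{equation*}
By Cauchy's estimate, the coefficients in $g_a(z)=\sum_{b\ge0}g_{ab}\,(z/2\theta)^b$ obey the same bound. The right-hand side of (\ref{eq:duhamel}) equals
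\begin{equation*}
\sum_{b\ge0}\Bigl(\frac{\ii\lambda}{2\theta}\Bigr)^b\sum_{a\ge0}e^{-\ii a\lambda/\theta}g_{ab}.
\end{equation*}
The functions $e^{-\ii a\lambda/\theta}$ are orthogonal on $[-\pi\theta,\pi\theta]$. Therefore the norm of this expression on $[-\theta,\theta]$ is at most $\sum_b2^{-b}\bigl(\theta\sum_a\|g_{ab}\|^2\bigr)^{1/2}$, which proves (\ref{eq:band}).
\end{proof}

Estimate (\ref{eq:band}) is useful only in a band where $\theta\osc(J)$ is bounded. We show next that, during slow convergence, some residual has a large part in such a band. By (\ref{eq:P}),
\begin{equation}
\label{eq:modulus}
e^{-1/4}\le|P_{jk}(\ii\lambda)|\,e^{-(\beta_k-\beta_j)\lambda}\le e^{1/4}\qquad\mbox{for real $\lambda$ with }|\lambda|\le2\theta.
\end{equation}
If $\beta_j$ lies well inside the range of $\beta$, then a high frequency of either sign in $r_j$ appears strongly amplified in an earlier or a later residual. As all residuals are bounded, that frequency must be almost absent from $r_j$. The following proof selects one index for which this argument works on all scales at once.

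\begin{lemma}
\label{le:select}
There are absolute constants $K\ge1$ and $\eta_1>0$ with the following property. Let $J=\{0,\ldots,q\}$ and assume that $D(J)\le\eta_1$. Then there are $\theta>0$ and $j\in J$ such that
\begin{equation*}
24\,\theta\,s(J)\le1,\qquad\theta\osc(J)\le K,\qquad\|\hat r_j\|^2_{[-\theta,\theta]}\ge\tfrac12 .
\end{equation*}
\end{lemma}
\begin{proof}
Let $K\ge1$ be arbitrary, and let $\theta$ be the largest number satisfying the first two inequalities. We claim that, for some $j\in J$,
\begin{equation}
\label{eq:claim}
\|\hat r_j\|^2_{\{|\lambda|\ge\theta\}}\le Ce^{-K/2}+Ce^{64K}D(J),
\end{equation}
with $C$ independent of $K$. Since $\|\hat r_j\|_\R^2\ge1-D(J)$, the lemma then follows by choosing first $K$ large and then $\eta_1$ small. If $24\,\theta s(J)=1$, the claim follows from (\ref{eq:tail}). We may therefore assume that $\theta\osc(J)=K$.

We construct nested intervals $J=J_0\supset J_1\supset\cdots$ with $\osc(J_k)>0$, and write
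\begin{equation*}
\omega_k:=\osc(J_k),\qquad K_k:=K+\frac k{100},\qquad\theta_k:=\frac{K_k}{\omega_k}.
\end{equation*}
Thus $\theta_0=\theta$. If $192\,\theta_ks(J_k)>1$, we stop. Otherwise, by Lemma \ref{le:cycle}(i), consecutive values of $\beta$ in $J_k$ differ by at most $s(J_k)\le\omega_k/192$. Let $\beta$ attain its minimum and maximum over $J_k$ at $j_k^-$ and $j_k^+$. Consider the two levels
\begin{equation*}
y=\beta_{j_k^-}+\omega_k/4\qquad\mbox{and}\qquad y=\beta_{j_k^-}+\omega_k/2 .
\end{equation*}
For each of them, pass through the indices from $j_k^-$ to $j_k^+$, in increasing or decreasing order as the case may be. Take the first index at which $\beta\ge y+\omega_k/4$, and the last index before it at which $\beta\le y$. The indices strictly between these two form an interval on which $y<\beta<y+\omega_k/4$, and its oscillation is at least $\omega_k/4-2\omega_k/192\ge\omega_k/8$. The two intervals obtained in this way are disjoint. Let $J_{k+1}$ be one with the smaller value of $D$. Then
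\begin{equation*}
D(J_{k+1})\le\tfrac12D(J_k),\qquad\tfrac18\omega_k\le\omega_{k+1}\le\tfrac14\omega_k,\qquad\theta_k\le\theta_{k+1}\le16\,\theta_k,
\end{equation*}
and
\begin{equation}
\label{eq:middle}
\beta_{j_k^-}+\omega_k/4\le\beta_j\le\beta_{j_k^+}-\omega_k/4\qquad\forall j\in J_{k+1}.
\end{equation}
The intervals decrease strictly, so the construction stops at some $k^*$. By (\ref{eq:tail}), there is $j\in J_{k^*}$ with
\begin{equation}
\label{eq:top}
\|\hat r_j\|^2_{\{|\lambda|\ge\theta_{k^*}\}}\le CD(J).
\end{equation}

Fix this $j$ and let $k<k^*$. Lemma \ref{le:band} applies to $J_k$ with $16\,\theta_k$ in place of $\theta$, and the right-hand side of (\ref{eq:band}) is then $Ce^{32K_k}D(J_k)^{1/2}$. Let $\theta_k\le\lambda\le16\,\theta_k$ and write $l=j_k^+$. By (\ref{eq:modulus}) and (\ref{eq:middle}),
\begin{equation*}
|P_{lj}(\ii\lambda)|\le Ce^{-K_k/4}\quad\mbox{if }l<j,\qquad|P_{jl}(\ii\lambda)|^{-1}\le Ce^{-K_k/4}\quad\mbox{if }l>j.
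\end{equation*}
The same bounds hold for $-16\,\theta_k\le\lambda\le-\theta_k$ with $l=j_k^-$. In each case we use (\ref{eq:band}) to express $\hat r_j$ through $\hat r_l$. Since $\|\hat r_l\|_\R\le1$, this gives
\begin{equation*}
\|\hat r_j\|^2_{\{\theta_k\le|\lambda|\le\theta_{k+1}\}}\le Ce^{-K_k/2}+Ce^{64K_k}\,2^{-k}D(J).
\end{equation*}
Both terms form convergent geometric series in $k$, because $e^{0.64}<2$. Summing over $k<k^*$ and adding (\ref{eq:top}) proves (\ref{eq:claim}).
\end{proof}

We can now bound the length of any phase of slow convergence.

\begin{lemma}
\label{le:plateau}
There are absolute constants $\eta_0\in(0,\frac12]$ and $C_0\ge1$ such that $\|r_q\|^2\ge1-\eta_0$ implies $\mu\,\delta\,(m_1+\cdots+m_q)\le C_0$.
\end{lemma}
\begin{proof}
Let $J=\{0,\ldots,q\}$, so that $D(J)\le\eta_0$. Assume that $\eta_0\le\eta_1$, and take $\theta$ and $j$ from Lemma \ref{le:select}. As $K$ is now an absolute constant, we allow $C$ to depend on it. The pointwise bound in (\ref{eq:planch}) gives $\frac12\le2\theta/(\pi\delta)$, and hence $\theta\ge\delta/2$.

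Lemma \ref{le:band} applies to $J$ with $2\theta$ in place of $\theta$, and the right-hand side of (\ref{eq:band}) is at most $C\sqrt{\eta_0}$. Using it for the indices $j$ and $q$, together with (\ref{eq:modulus}), we find for sufficiently small $\eta_0$ that
\begin{equation*}
\|\hat r_q\|_{[-\theta,\theta]}\ge\frac{e^{-K-1/4}}{\sqrt2}-C\sqrt{\eta_0}\ge\frac{e^{-K}}2 .
\end{equation*}
Fix a smooth function $\chi$ with support in $(-2,2)$, $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Using (\ref{eq:band}) for the indices $0$ and $q$ gives
\begin{equation}
\label{eq:lower}
\frac{e^{-2K}}4\le\frac1{2\pi}\int_\R\chi(\lambda/\theta)\|\hat r_q(\lambda)\|^2\,d\lambda\le|X|+C\sqrt{\eta_0},
\end{equation}
where
\begin{equation*}
X:=\frac1{2\pi}\int_\R\varphi(\lambda)e^{-\ii\alpha_q\lambda}\langle\hat r_0(\lambda),\hat r_q(\lambda)\rangle\,d\lambda,\qquad
\varphi(\lambda):=\chi(\lambda/\theta)\,e^{\ii\alpha_q\lambda}P_{0q}(\ii\lambda).
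\end{equation*}
By (\ref{eq:P}), $|e^{\alpha_qz}P_{0q}(z)|\le C$ for $|z|\le4\theta$. Cauchy's estimate gives $|\varphi|+\theta^2|\varphi''|\le C$. Therefore
\begin{equation*}
\varphi(\lambda)=\int_\R g(t)e^{\ii\lambda t}\,dt\qquad\mbox{with}\qquad|g(t)|\le\frac{C\theta}{(1+\theta|t|)^2}.
\end{equation*}
Let $F(t)=\frac1{2\pi}\int_\R e^{-\ii\lambda t}\langle\hat r_0,\hat r_q\rangle\,d\lambda$, so that $X=\int_\R g(t)F(\alpha_q-t)\,dt$. By Lemma \ref{le:transform}, $|F|\le1$ everywhere and $|F(t)|\le\pi/(\delta t)$ for $t>0$. Splitting the integral at $t=\alpha_q/2$ yields
\begin{equation*}
|X|\le\frac C{\delta\alpha_q}+\frac C{\theta\alpha_q}\le\frac C{\delta\alpha_q}.
\end{equation*}
For sufficiently small $\eta_0$, inequality (\ref{eq:lower}) now implies $\delta\alpha_q\le C_0$. Finally, $\alpha_q\ge\mu(m_1+\cdots+m_q)$ by Lemma \ref{le:cycle}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
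Let $\gamma=(1-\eta_0)^{1/2}$, and let $n_0$ be the least integer larger than $C_0/(\mu\delta)$. Since $\mu\delta\le1$, we have $n_0\le2C_0/(\mu\delta)$. The iteration commutes with scaling of the residual. Hence, by Lemma \ref{le:plateau}, any consecutive cycles with at least $n_0$ iterations in total multiply the residual norm by at most $\gamma$. A single cycle of length $m\ge n_0$ is at least as effective as $\lfloor m/n_0\rfloor$ cycles of length $n_0$ started from the same residual. It therefore multiplies the norm by at most $\gamma^{m/(2n_0)}$.

Group the cycles into consecutive blocks, closing a block as soon as it contains at least $n_0$ iterations. Fewer than $n_0$ iterations are left over at the end. If a block has $n'\ge2n_0$ iterations, then its last cycle is longer than $n'-n_0\ge n'/2$. Thus every block with $n'$ iterations, whether $n'<2n_0$ or not, multiplies the norm by at most $\gamma^{n'/(4n_0)}$. It follows that
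\begin{equation*}
\|r_q\|\le\gamma^{(n-n_0)/(4n_0)}\|r_0\|\le2\,\gamma^{\mu\delta n/(8C_0)}\|r_0\| . \qedhere
\end{equation*}
\end{proof}

\section{Examples}

In this section, $c$ is the constant of Theorem \ref{th:main}, and $n$ is the total number of iterations in the first $q$ cycles.

\subsection{Non-expansive fixed-point iterations}

GMRES is often used to accelerate an iteration $x\mapsto Gx+b$. In wave and transport problems, $G$ typically does not increase the energy, but it removes a fixed fraction of it only after many steps. A GMRES cycle shorter than this number of steps cannot reproduce the decisive power of $G$. Nevertheless, the restarted method inherits its rate.

\begin{corollary}
\label{co:fixed}
Let $\|G\|\le1$ and $\|G^L\|\le\frac12$ for some integer $L\ge1$. For all restart lengths, GMRES applied to $(I-G)x=b$ satisfies
\begin{equation*}
\|r_q\|\le2\exp\Bigl(-\frac{c\,n}{4L}\Bigr)\|r_0\|.
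\end{equation*}
\end{corollary}
\begin{proof}
Let $T=I-G$. For real $\lambda$, the series $(T-\ii\lambda)^{-1}=\sum_{k\ge0}(1-\ii\lambda)^{-k-1}G^k$ has norm at most $2L$. Moreover,
\begin{equation}
\label{eq:contr}
2\re\langle Tv,v\rangle-\|Tv\|^2=\|v\|^2-\|Gv\|^2\ge0 .
\end{equation}
Thus Assumption \ref{ass:T} holds with $\mu=1/2$ and $\delta=1/(2L)$.
\end{proof}

\subsection{Model matrices and sharpness}

Here the inner product is Euclidean unless otherwise stated. We first take $T=\mathrm{diag}(z,\bar z)$ with $\re z=|z|^2$ and $0<|z|<1$. The best constants are $\mu=1$ and $\delta=|z|^2$. If the two entries of $r$ have equal modulus, then $\langle Tr,r\rangle=\|Tr\|^2$, and one GMRES step gives $r-Tr$, which has the same property. With all $m_j=1$, we obtain
\begin{equation*}
\|r_q\|^2=(1-\mu\delta)^n\|r_0\|^2 .
\end{equation*}
Hence the exponent in Theorem \ref{th:main} is optimal up to the value of $c$. As $\sigma_{min}(T)=\sqrt\delta$, the example also shows that $\delta$ cannot be replaced by the radius of an exclusion disc around the origin.

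Next, let $N=2l$, let $Se_k=e_{k+1}$ for $k<N$ and $Se_N=0$, and take $T=I-S$. This is the upwind discretization of a transport equation. As in Corollary \ref{co:fixed}, Assumption \ref{ass:T} holds with $\mu=1/2$ and $\delta=1/N$. Theorem \ref{th:main} gives a fixed reduction in $O(N)$ iterations. We use this matrix to make three observations.

First, this order cannot be improved even without restarts. Let $r_0=e_1+\cdots+e_l$. The entries of $S^kr_0$ sum to $l$ for $0\le k\le l$, and so do those of $p(T)r_0$ if $\deg p\le l$ and $p(0)=1$. Hence $\|p(T)r_0\|\ge l/\sqrt N=\|r_0\|/\sqrt2$.

Second, the estimate cannot be obtained by treating each cycle as a worst case. Let $r$ have the entries $\sin(\pi k/N)$, $k=1,\ldots,N$. Then $\|Sr\|=\|r\|$, and (\ref{eq:contr}) gives $\langle Tr,r\rangle=\frac12\|Tr\|^2$. A cycle of length one lowers $\|r\|^2$ by only
\begin{equation*}
\tfrac14\|Tr\|^2=\sin^2\Bigl(\frac\pi{2N}\Bigr)\|r\|^2 .
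\end{equation*}
Repeating the worst one-step factor thus gives no better count than order $N^2$.

Third, condition (\ref{eq:incl}) must hold in the inner product that GMRES actually uses. An equivalent one is not enough. The following construction is in the spirit of \cite{FaGrMa}. Let $t=1+1/l$, and define $c_k=t^{-k}$ for $0\le k\le l$ and $c_k=t^{-l}\max(0,2-k/l)$ for $k\ge l$. This sequence is convex and vanishes for $k\ge N$. Hence $\sum_kc_{|k|}e^{\ii k\phi}$ is a non-negative combination of Fej\'er kernels, of degree less than $N$. By the Fej\'er--Riesz theorem, there is $r\in\C^N$ with $\langle S^kr,r\rangle=c_k$ for all $k\ge0$. Thus $\|r\|=1$, and $\langle p(I-tS)r,r\rangle=p(0)$ whenever $\deg p\le l$. With $\Delta=\mathrm{diag}(t,t^2,\ldots,t^N)$, we have $I-tS=\Delta T\Delta^{-1}$. Consequently, GMRES for $T$ in the norm $\|\Delta v\|$, started from $\Delta^{-1}r$, stagnates forever if all restart lengths are at most $N/2$. Yet the condition number of $\Delta$ is less than $e^2$.

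\subsection{The Helmholtz equation with a shifted-Laplace preconditioner}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain and let $V\subset H^1(\Omega)$ be a finite element space with basis $\{\varphi_i\}_{i=1}^N$. We denote the $L^2(\Omega)$ inner product and norm by $(\cdot,\cdot)$ and $\|\cdot\|_0$, and add the subscript $\partial\Omega$ for those of $L^2(\partial\Omega)$. For a wave-number $k>0$, the form with first-order absorbing boundary conditions is
\begin{equation*}
a_k(u,v):=(\nabla u,\nabla v)+\ii k(u,v)_{\partial\Omega}-k^2(u,v).
\end{equation*}
We solve the problem with $k=\kappa$. The system matrix, the mass matrix and the shifted-Laplace preconditioner are
\begin{equation*}
A_{ij}:=a_\kappa(\varphi_j,\varphi_i),\qquad M_{ij}:=(\varphi_j,\varphi_i),\qquad B:=A+\ii\sigma M .
\end{equation*}
GMRES is applied to $T=B^{-1}A$ in the inner product $\langle x,y\rangle=y^*Mx$, which is the $L^2(\Omega)$ inner product of the corresponding functions. This costs only multiplications by the sparse matrix $M$.

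In \cite{Ha}, stability at the wave-number $\kappa$ is used to exclude a disc from the pseudospectrum. To exclude the whole imaginary axis, we use stability at the neighboring wave-numbers as well.

\begin{assumption}
\label{ass:stab}
There is $C_S>0$ such that, for all $k\in[\kappa/2,2\kappa]$ and $f\in L^2(\Omega)$, the problem $a_k(u,v)=(f,v)$ $\forall v\in V$ has a unique solution $u\in V$, and $k\|u\|_0\le C_S\|f\|_0$.
\end{assumption}

For example, let $\Omega$ be a convex polygon or polyhedron, let $V$ consist of linear elements on a quasi-uniform mesh of size $h$, and let $\kappa\ge2$. By \cite[Section 6]{Wu}, Assumption \ref{ass:stab} then holds with $C_S$ independent of $\kappa$ and $h$, provided that $\kappa^3h^2$ is sufficiently small.

\begin{lemma}
\label{le:helm}
Let Assumption \ref{ass:stab} hold and let $0<\sigma\le\kappa^2$. In the inner product of the mass matrix, $T=B^{-1}A$ satisfies Assumption \ref{ass:T} with
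\begin{equation*}
\mu=1,\qquad\delta=L^{-1},\qquad L:=1+9C_S\frac\sigma\kappa .
\end{equation*}
\end{lemma}
\begin{proof}
We identify coefficient vectors with functions in $V$ and put $\mathcal A=M^{-1}A$. Then $(\mathcal Au,v)=a_\kappa(u,v)$ and $\im(\mathcal Au,u)\ge0$, so $T=(\mathcal A+\ii\sigma)^{-1}\mathcal A$ is well defined, and $T^{-1}=I+\ii\sigma\mathcal A^{-1}$. For $f=\mathcal Au$,
\begin{equation*}
\re(T^{-1}f,f)=\|f\|_0^2+\sigma\kappa\|u\|_{0,\partial\Omega}^2 .
\end{equation*}
This proves (\ref{eq:incl}) with $\mu=1$.

Next, we show that
\begin{equation}
\label{eq:resA}
\|(\mathcal A-\zeta)^{-1}\|\le\frac{9C_S}\kappa\qquad\mbox{if }\ \im\zeta\le0\ \mbox{ and }\ |\re\zeta|\le\frac{\kappa^2}2 .
\end{equation}
Let $u\in V$ and $f=(\mathcal A-\zeta)u$. The imaginary part of $(f,u)$ gives
\begin{equation}
\label{eq:imag}
\kappa\|u\|_{0,\partial\Omega}^2+|\im\zeta|\,\|u\|_0^2\le\|f\|_0\|u\|_0 .
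\end{equation}
Put $k=(\kappa^2+\re\zeta)^{1/2}$, which lies in $[\kappa/2,2\kappa]$. Then
\begin{equation*}
a_k(u,v)=\bigl(f+\ii(\im\zeta)u,v\bigr)+\ii(k-\kappa)(u,v)_{\partial\Omega}\qquad\forall v\in V.
\end{equation*}
Let $w\in V$ solve $a_k(v,w)=(v,u)$ for all $v\in V$. An operator and its adjoint have the same norm, so $k\|w\|_0\le C_S\|u\|_0$. Choosing $v=w$ and taking the imaginary part gives $k^2\|w\|^2_{0,\partial\Omega}\le C_S\|u\|_0^2$. Using (\ref{eq:imag}) and $|k-\kappa|\le k$, we obtain
\begin{align*}
\|u\|_0^2=a_k(u,w)&\le2\|f\|_0\|w\|_0+k\|u\|_{0,\partial\Omega}\|w\|_{0,\partial\Omega}\\
&\le\|u\|_0\Bigl(\frac{4C_S}\kappa\|f\|_0+\Bigl(\frac{C_S}\kappa\|f\|_0\|u\|_0\Bigr)^{1/2}\Bigr).
\end{align*}
Young's inequality now gives (\ref{eq:resA}).

Finally, let $z=\ii\lambda$ with $\lambda\in\R$. We use the same change of variable as \cite{Ha},
\begin{equation*}
\zeta=\frac{\ii\sigma z}{1-z}=-\sigma\,\frac{\lambda+\ii\lambda^2}{1+\lambda^2},\qquad
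(T-z)^{-1}=\frac1{1-z}\Bigl(I+\frac{\ii\sigma}{1-z}(\mathcal A-\zeta)^{-1}\Bigr).
\end{equation*}
Here $\im\zeta\le0$, $|\re\zeta|\le\sigma/2\le\kappa^2/2$ and $|1-z|\ge1$. Thus (\ref{eq:resA}) gives $\|(T-z)^{-1}\|\le L$.
\end{proof}

The convergence estimate follows. It allows the preconditioner to be replaced by a fixed linear approximation $Q$.

\begin{theorem}
\label{th:helm}
Let Assumption \ref{ass:stab} hold, let $0<\sigma\le\kappa^2$, and put $L=1+9C_S\sigma/\kappa$. Let $Q=B^{-1}$, or more generally let $Q\in\C^{N\times N}$ satisfy
\begin{equation*}
\|I-QB\|\le\frac1{3L}
\end{equation*}
in the operator norm induced by the mass matrix. Then, for every $r_0$ and all restart lengths, GMRES applied to $QA$ in the inner product of the mass matrix satisfies
\begin{equation*}
\|r_q\|\le2\exp\Bigl(-\frac{c\,n}{3L}\Bigr)\|r_0\| .
\end{equation*}
In particular, $\|r_q\|\le tol\,\|r_0\|$ as soon as
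\begin{equation*}
n\ge\frac3c\Bigl(1+9C_S\frac\sigma\kappa\Bigr)\log\frac2{tol}.
\end{equation*}
\end{theorem}
\begin{proof}
Let $E=I-QB$ and $T=B^{-1}A$, so that $QA=(I-E)T$. By Lemma \ref{le:helm}, $\|T\|\le1$ and $\|T^{-1}\|\le L$. Hence
\begin{equation*}
\|QA-T\|\le\frac1{3L},\qquad\|(QA)^{-1}-T^{-1}\|\le\frac{L\|E\|}{1-\|E\|}\le\frac12 .
\end{equation*}
Therefore $QA$ satisfies Assumption \ref{ass:T} with $\mu=1/2$ and $\delta=2/(3L)$, and Theorem \ref{th:main} applies.
\end{proof}

For $\sigma=\kappa^2/2$ and bounded $C_S$, the count is $O(\kappa\log(2/tol))$, whereas (\ref{eq:starke}) and Lemma \ref{le:helm} give $O(\kappa^2\log(2/tol))$. The content of Theorem \ref{th:helm} lies in short restart lengths. For cycles of length $m\ge2L$ with the exact preconditioner, the linear count is elementary: the polynomial $p(z)=(1-(1-2z)^m)/(2mz)$ satisfies $p(0)=1$ and $\|p(T)\|\le L/m$.

The accuracy required of $Q$ is reached by $O(\log(3L))$ steps of any stationary iteration for $B$ that contracts uniformly in the $L^2(\Omega)$ norm. As $AB^{-1}=MTM^{-1}$, the estimate also holds for exact right preconditioning, with the inner product $y^*M^{-1}x$. Finally, the proof of Lemma \ref{le:helm} uses only that the three forms in $a_k$ are Hermitian, that the boundary form is non-negative and that the mass form is positive definite. It therefore applies without change to real variable coefficients, to lumped masses and to Maxwell's equations with impedance conditions, whenever the corresponding version of Assumption \ref{ass:stab} holds.

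\section{Conclusions}

For matrices whose inverse has a positive definite Hermitian part, the pseudospectrum controls restarted GMRES for all restart lengths. Single cycles can be as slow as the field of values predicts, but Theorem \ref{th:main} shows that such cycles cannot follow each other for long. Both constants in the estimate can be found a priori from the weak problem: $\mu$ from the sign of the losses and $\delta$ from stability. For uniformly stable discretizations of the Helmholtz equation, accurate shifted solves and the inner product of the mass matrix, this gives $O(1+\sigma/\kappa)$ iterations per digit with a fixed number of stored vectors.

The result has three limitations. The constant $c$ produced by the proof is very small, so the theorem determines orders of growth and is not a practical predictor of iteration counts. Sharpness has been shown for the general estimate, but no lower bound has been proved here for the Helmholtz matrices themselves. Lastly, Theorem \ref{th:helm} does not cover the Euclidean inner product with a non-scalar mass matrix, or a number of multigrid cycles that stays fixed as $\kappa$ grows. Condition (\ref{eq:incl}) need not hold in these cases, and the last example of Section 4.2 shows that its loss can lead to complete stagnation.

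\end{document}
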